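# UNIT ROOTS OF THE ERRORS AND OPTIMAL RATES FOR NONPARAMETRIC REGRESSION ON LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-times differentiable function $\theta$ of $d$ consecutive values of an i.i.d. input series is observed with stationary Gaussian errors, independent of the input. The input density is known and is bounded away from zero and infinity on $[0,1]$. The error spectrum is comparable to that of a moving average whose unit roots are known and have a common multiplicity $p$. For every constant coefficient differential operator $T$ of order $m<k$, the minimax rate for $T\theta$ is determined in the $L_2$ and $L_\infty$ norms on compacts, and at points with distinct coordinates. The exponent $(k-m)/(2k+d)$ of Stone (1982) and Truong (1994) is optimal only if there is no unit root. With $s<d$ unit roots, counted with multiplicity, and $k\ge ps$, the $L_2$ rate for $\theta$ is exactly $n^{-k/(2k+d-s)}$. The rate for $T\theta$ depends on which lags are differentiated, and it can be strictly faster than the rate for $\theta$.

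*Key words and phrases:* Nonparametric regression, lagged covariates, noninvertible moving average, derivatives, minimax lower bounds.

## 1. Introduction

Let $V_i$, $i=0,\pm1,\dots$, be i.i.d. with density $f$ on $[0,1]$, and suppose that we observe

$$
\boldsymbol X_i=(V_{i+1},\dots,V_{i+d}),\qquad Y_i=\theta(\boldsymbol X_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}
$$

The errors are stationary, Gaussian and independent of the input. Their spectral density is comparable to $|\Phi(e^{\mathrm i\omega})|^{2p}$, where $\Phi$ is a real polynomial whose zeros are simple and lie on the unit circle. For a multi-index $\alpha$, write $[\alpha]=\alpha_1+\dots+\alpha_d$. The function to be estimated is

$$
T\theta=\sum_{[\alpha]<k}q_\alpha D^\alpha\theta ,
$$

where the constants $q_\alpha$ are not all zero. Let $m$ be the order of $T$, and set $r=(k-m)/(2k+d)$.

For random samples, Stone (1980, 1982) showed that the optimal rate is $n^{-r}$ at a point and in $L_2$, and $(n^{-1}\log n)^r$ in $L_\infty$. Truong (1994) attained these rates for mixing series. Regression on a window of lags, as in (1.1), is his Example 2. Masry (1996) and Hansen (2008) extended the upper bounds. In this literature optimality is inherited from the independent case, which leaves open the best rate for a given dependence structure.

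Several results bear on that question. Under his conditions on the error covariance, Yang (2001) found that the minimax $L_2$ rate for a random design is the worse of the usual rate and a term determined by the errors alone. Prewhitening reduces the asymptotic variance at the usual rate; see Xiao *et al.* (2003), Linton and Mammen (2008) and Liu *et al.* (2010). A vanishing spectrum is known to improve rates for an equally spaced design (Feng and Beran (2013)), and in finite dimensional recovery from noise-shaped random measurements (Güntürk *et al.* (2013)).

The present paper finds the optimal rates in (1.1) for every $T$. Its main subject is an effect of the overlap between windows when $d\ge2$. If the errors are differences, long sums of responses contain little noise, and most signals become easier to see. But a signal of the form $u(x_2,\dots,x_d)-u(x_1,\dots,x_{d-1})$ telescopes just as the errors do. It is a coboundary in the sense of Gordin (1969). Such signals pose an ordinary regression problem in $d-1$ variables, and this problem limits the rate unless $T$ annihilates them.

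In the following examples the $\xi_i$ are i.i.d. normal, so that the series is finitely dependent. The rates are the optimal $L_2$ rates.

*Example 1 (Differenced errors).* Let $\varepsilon_i=\xi_{i+1}-\xi_i$, $d\ge2$ and $T=D^\alpha$. The rate is

$$
n^{-(k-m)/(2k+d-1)}\ \text{ if }\alpha_1\alpha_d=0,\qquad n^{-(k-m)/(k+d)}\ \text{ if }\alpha_1\alpha_d>0 .
$$

For $d=2$ and $k=7$, no estimator of $\theta$ improves on $n^{-7/15}$, while $\partial^2\theta/\partial x_1\partial x_2$ can be estimated at the rate $n^{-5/9}$.

*Example 2 (Seasonally differenced errors).* Let $\varepsilon_i=\xi_{i+4}-\xi_i$, $d=5$ and $k\ge5$. The rate for $\partial\theta/\partial x_a$ is $n^{-(k-1)/(2k+1)}$ when $a=1,5$, and $n^{-(k-1)/(k+5)}$ when $a=2,3,4$.

Section 2 constructs the estimators, and Section 3 states the conditions and the rates. Section 4 discusses their scope. Section 5 contains the proofs.

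## 2. Nonparametric estimators

Set

$$
h=n^{-p/(k+pd)},\qquad L=nh^d,\qquad \lambda=h^{2k}=L^{-2p},\qquad G(\omega)=|\Phi(e^{\mathrm i\omega})|^{2p}+\lambda .
$$

For a function $F$ of frequency, $\int F$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}F(\omega)\,d\omega$. Throughout, $n$ is large.

**Components.** Call a function *canonical* if it integrates to zero against $f$ in each variable. The decomposition of Hoeffding (1948) writes $\theta(\boldsymbol x)=\theta_\emptyset+\sum_{S\neq\emptyset}\theta_S(\boldsymbol x_S)$, where $S\subset\{1,\dots,d\}$ and each $\theta_S$ is canonical.

A *shape* is a set $A\subset\{1,\dots,d\}$ containing 1. Every nonempty $S$ is uniquely a translate $A+t$ of a shape, with $0\le t<\nu_A=d+1-\max A$. Writing $V_{i+A}=(V_{i+j})_{j\in A}$, we have

$$
\theta(\boldsymbol X_i)=\theta_\emptyset+\sum_A\sum_{t<\nu_A}\theta_{A+t}(V_{i+t+A}).
$$

For $\boldsymbol c=(c_0,\dots,c_{\nu_A-1})$, set $\theta_{A,\boldsymbol c}=\sum_tc_t\theta_{A+t}$, regarded as a function on $[0,1]^{|A|}$.

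**Filters.** For a square summable sequence $b$, set $\hat b(\omega)=\sum_tb_te^{\mathrm it\omega}$ and $\|b\|_G^2=\int|\hat b|^2G$. For $\boldsymbol c\in\mathbb C^\nu$, $\nu\le d$, define the Hilbertian norm

$$
|\boldsymbol c|_G=\min\{\|b\|_G: b_t=c_t\text{ for }0\le t<\nu\}.
$$

The minimizer $b^0$ is linear in $\boldsymbol c$. It is real for real $\boldsymbol c$, because $G$ is even.

Fix a smooth $\chi\ge0$ that equals 1 on $[-1,1]$ and vanishes off $[-2,2]$. Let $\varrho_t$ be proportional to $\chi(t/L-4)$, with $\sum_t\varrho_t=1$, and set

$$
b^{\boldsymbol c}_t=\chi(t/L)b^0_t-\varrho_t\sum_u\chi(u/L)b^0_u .
$$

This filter agrees with $\boldsymbol c$ for $0\le t<\nu$, sums to zero, and vanishes for $|t|>6L$.

**One update.** Let $1/\delta$ be an integer, and divide $[0,1]$ into intervals of length $\delta$. Take the orthogonal projection in $L_2(f)$ onto the piecewise polynomials of degree less than $k$ that have mean zero. Let $\Pi_\delta$ be its $|A|$-fold tensor power, and let $K_\delta$ be the kernel of $\Pi_\delta$.

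Let $B$ be a block of consecutive indices. Let $B^\circ$ consist of the indices farther than $7L$ from the complement of $B$, and set $\ell=\#B^\circ$. Suppose that a pilot $\tilde\theta=\sum_{S\ne\emptyset}\tilde\theta_S$, with canonical components, has been computed from the observations preceding $B$. With $R_i=Y_i-\tilde\theta(\boldsymbol X_i)$, define

$$
\hat\theta_{A,\boldsymbol c}(\boldsymbol x)=\Pi_\delta\tilde\theta_{A,\boldsymbol c}(\boldsymbol x)+\frac1\ell\sum_{i\in B^\circ}K_\delta(\boldsymbol x,V_{i+A})\sum_tb_t^{\boldsymbol c}R_{i-t}. \tag{2.1}
$$

This is canonical and linear in $\boldsymbol c$. The unit vector $\boldsymbol c=\boldsymbol e_t$ gives $\hat\theta_{A+t}$.

**The estimator.** Let $c_*\ge1$ be the constant of Lemma 5.3. Choose $j_*$ with $c_*h\le4^{-j_*}<4c_*h$, and set $\delta_j=4^{j-j_*}$. Starting from the pilot zero, update all components for $j=j_*,j_*-1,\dots,0$ in turn. Step $j$ uses the bandwidth $\delta_j$ and the next $\lfloor n2^{-j-2}\rfloor$ observations.

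With the resulting pilot, apply (2.1) once more on the second half of the sample, using a bandwidth $\delta_S$ for the component $S$. Also set $\hat\theta_\emptyset=\sum_i\mu_iR_i$, with weights $\mu_i$ proportional to $\chi(10(i/n-3/4))$ and summing to one. Finally,

$$
\hat T_n=q_0\hat\theta_\emptyset+\sum_{S\ne\emptyset}T\hat\theta_S ,
$$

where derivatives are taken within the cells of each partition.

## 3. Optimal rates of convergence

Write $a_n\sim b_n$ if $a_n/b_n$ stays between two positive constants. The first condition defines the parameter space.

CONDITION 1. $\theta$ belongs to the class $\Theta$ of $k$-times continuously differentiable functions on $[0,1]^d$ with $|D^\alpha\theta|\le M$ for $[\alpha]\le k$, where $M>0$.

The next two conditions concern the input and the errors. Their laws are held fixed in both the upper and the lower bounds.

CONDITION 2. The $V_i$ are i.i.d., with a density $f$ bounded away from zero and infinity on its support $[0,1]$.

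CONDITION 3. The errors are centered, stationary, Gaussian and independent of the input. Their spectral density $g$ satisfies $M_1^{-1}|\Phi(e^{\mathrm i\omega})|^{2p}\le g(\omega)\le M_1|\Phi(e^{\mathrm i\omega})|^{2p}$. Here $p\ge1$ is an integer, and $\Phi$ is a real monic polynomial, possibly constant, whose zeros are simple and lie on the unit circle.

Set $s=p\deg\Phi$. Set $p_0=p$ if $\Phi(1)=0$, and $p_0=0$ otherwise.

Let $S=\{a,\dots,a+w-1\}$ be an interval of lags. Define $j_S$ as the largest $j\in\{0,\dots,p\}$ for which some real multiple of $\Phi(z)^j$, of degree at most $d-w$, has a nonzero coefficient of $z^{a-1}$. Set

$$
N_S=nL^{(2p-2j_S-1)_+},\qquad\text{where } L=n^{k/(k+pd)} .
$$

For any other nonempty set $S$, let $N_S$ be the value for the smallest interval containing it.

Call $S$ *active* if some $\alpha$ with $q_\alpha\ne0$ vanishes off $S$, and let $m_S$ be the largest $[\alpha]$ among such $\alpha$. With maxima taken over the active intervals, define

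$$
\begin{aligned}
\rho_n&=\max_S N_S^{-(k-m_S)/(2k+|S|)}+|q_0|\,n^{-p_0-1/2},\\
\rho_n^*&=\max_S (N_S^{-1}\log n)^{(k-m_S)/(2k+|S|)}+|q_0|\,n^{-p_0-1/2}.
\end{aligned}
$$

A sequence $b_n$ is *achieved* by an estimator if the loss is $O_p(b_n)$ uniformly over $\Theta$. It is the *optimal rate* if, in addition, there is a $c>0$ such that

$$
\liminf_n\ \inf\ \sup_{\theta\in\Theta}P_\theta(\text{loss}\ge cb_n)>0 ,
$$

where the infimum is over all estimators. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to a fixed compact set $C\subset[0,1]^d$ with nonempty interior.

THEOREM 3.1. *Suppose Conditions 1–3 hold, and let $\boldsymbol x\in(0,1)^d$ have distinct coordinates. Then $\rho_n$ is the optimal rate for $T\theta(\boldsymbol x)$. It is achieved by $\hat T_n$ with $\delta_S\sim N_S^{-1/(2k+|S|)}$.*

THEOREM 3.2. *Suppose Conditions 1–3 hold. Then $\rho_n$ is the optimal rate for $T\theta$ in the norm $\|\cdot\|_2$. It is achieved by the estimator of Theorem 3.1.*

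THEOREM 3.3. *Suppose Conditions 1–3 hold. Then $\rho_n^*$ is the optimal rate for $T\theta$ in the norm $\|\cdot\|_\infty$. It is achieved by $\hat T_n$ with $\delta_S\sim(N_S^{-1}\log n)^{1/(2k+|S|)}$.*

If $s=0$, then every $N_S$ equals $n$, and the rates are $n^{-r}$ and $(n^{-1}\log n)^r$. If $s\ge1$, the full interval has $N_S\ge nL$ and every other interval has $|S|<d$. The rates are then polynomially faster, for every $T$. For sufficiently smooth $\theta$, each unit root removes exactly one dimension.

COROLLARY 3.1. *Suppose Conditions 1–3 hold, $s<d$ and $k\ge ps$. Then the optimal rates for $\theta$ itself are $n^{-k/(2k+d-s)}$ in $L_2$ and $(n^{-1}\log n)^{k/(2k+d-s)}$ in $L_\infty$.*

The restriction on $\boldsymbol x$ in Theorem 3.1 cannot be dropped. Coboundaries vanish at constant windows, and the rate can be faster there.

THEOREM 3.4. *Suppose Conditions 1–3 hold and $\Phi(1)=0$. For $0<x_0<1$, the optimal rate for $\theta(x_0,\dots,x_0)$ is $n^{-pk/(k+pd)}$.*

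## 4. Discussions

With finite moving average errors, model (1.1) satisfies the smoothness, marginal density, moment and mixing conditions of Truong (1994). His joint density condition holds at lags $j\ge d$. It fails at smaller lags, as it must whenever windows overlap. The case $s=0$ shows that his rates are nevertheless the right ones when the spectrum is bounded away from zero. The case $s\ge1$ shows exactly how much they can be improved under Condition 3.

No additive or other structure is imposed on $\theta$, so the reduction of dimension in Corollary 3.1 is a property of the errors and the lag design. In Stone's theory $T$ matters only through its order. Here the positions of the differentiated lags matter as well.

The following questions are not settled here.

1. What are the rates when the unit roots have unequal multiplicities? Inequality (5.1) below then fails, since the zeros have different widths.

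2. Can the same rates be achieved without knowledge of $f$, $\Phi$ and $p$?

3. What replaces $j_S$ when the input is a Markov chain, or when lagged responses are among the covariates?

## 5. Proofs

The notation $\lesssim$ hides constants that do not depend on $n$, $\theta$, $\boldsymbol x$, $\boldsymbol c$, the bandwidth, the block or the pilot. We normalize $g$ by $E\varepsilon_0\varepsilon_t=\int e^{\mathrm it\omega}g$, and measure distances between frequencies on the circle.

Since $\Phi$ is Lipschitz on the circle and $\lambda=L^{-2p}$,

$$
G(\omega')\lesssim G(\omega)(1+L|\omega-\omega'|)^{2p}. \tag{5.1}
$$

Since its zeros are simple, for $0\le j\le p$,

$$
\int\frac{|\Phi|^{2j}}G\lesssim L^{(2p-2j-1)_+},\qquad \sup\frac{|\Phi|^{2j}}G\le L^{2p-2j}. \tag{5.2}
$$

Let $b_t=\varphi(t/L)e^{-\mathrm it\omega_0}$, where $\varphi$ is a fixed smooth function with compact support. Summation by parts and (5.1) give

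$$
|\hat b(\omega)|\lesssim L(1+L|\omega-\omega_0|)^{-p-2},\qquad \int|\hat b|^2G^{\pm1}\lesssim L\,G(\omega_0)^{\pm1}. \tag{5.3}
$$

Also $n\le N_S\le nL^{2p-1}=h^{-2k-d}$. Hence the bandwidths in Theorems 3.1–3.3 satisfy

$$
n\delta_S^{|S|}\gtrsim nh^d=L. \tag{5.4}
$$

For a sequence $b$, write $b[u]=(b_u,\dots,b_{u+\nu-1})$, the length $\nu$ being given by the context.

LEMMA 5.1. *Let $\nu\le d$ and $\boldsymbol c\in\mathbb R^\nu$, and let $b$ be finitely supported.*

1. $|\boldsymbol c|^2\lesssim(\lambda L)^{-1}|\boldsymbol c|_G^2$.
2. $|b[u]|_G\le\|b\|_G$ *and* $\sum_u|b[u]|_G^2\lesssim L\|b\|_G^2$.
3. $\|b^{\boldsymbol c}\|_G\lesssim|\boldsymbol c|_G$.
4. *If $S=A+t$ and $\nu=\nu_A$, then* $|\boldsymbol e_t|_G^2\lesssim n/N_S$.

PROOF. (1) By the Cauchy–Schwarz inequality, $|b^0_t|^2\le\|b^0\|_G^2\int G^{-1}$. Now use (5.2).

(2) A shift of $b$ extends $b[u]$, which gives the first bound. By Parseval's identity,

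$$
\sum_u|b[u]|_G^2=\int|\hat b(\omega)|^2\,\big|(e^{-\mathrm it\omega})_{0\le t<\nu}\big|_G^2 .
$$

The last factor is $\lesssim LG(\omega)$, by (5.3) applied to the extension $\chi(t/L)e^{-\mathrm it\omega}$.

(3) Multiplication by $\chi(t/L)$ is convolution in frequency with a kernel obeying (5.3). By (5.1) and Minkowski's inequality, it is bounded for $\|\cdot\|_G$. Moreover, (5.3) gives

$$
\Big|\sum_u\chi(u/L)b_u^0\Big|^2\lesssim\|b^0\|_G^2\,\frac{L}{G(0)},\qquad\|\varrho\|_G^2\lesssim \frac{G(0)}{L} .
$$

(4) Replacing $S$ by the smallest interval containing it changes neither $t$ nor $\nu$. So assume that $S$ is an interval, and put $j=j_S$. If $j=p$, extend $\boldsymbol e_t$ by zeros.

Suppose $j<p$. On polynomials of degree less than $\nu$, the coefficient of $z^t$ is a linear functional that vanishes on the multiples of $\Phi^{j+1}$. It is therefore a linear combination of derivatives of order at most $j$ at the zeros $z_l$ of $\Phi$. Applying this to $z^u$ gives constants $\gamma_{li}$ such that

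$$
1_{\{u=t\}}=\sum_l\sum_{i\le j}\gamma_{li}\,u^iz_l^u,\qquad0\le u<\nu .
$$

The right side, multiplied by $\chi(u/L)$, extends $\boldsymbol e_t$. By (5.3), its squared norm is $\lesssim L^{2j+1}\lambda=n/N_S$. □

### 5.1 *Upper bounds in Theorems 3.1–3.4*

Set $\kappa=4(k+pd)/k$, so that $n^{1/\kappa}=L^{1/4}$, and write $\|\eta\|_{(\kappa)}=(E|\eta|^\kappa)^{1/\kappa}$.

We use two inequalities for martingale differences $\eta_i$ whose conditional variances sum to $\mathcal V$. The first (Burkholder (1973)) is

$$
E\Big|\sum\eta_i\Big|^\kappa\lesssim E\mathcal V^{\kappa/2}+\sum E|\eta_i|^\kappa. \tag{5.5}
$$

The second (Freedman (1975)) states that, if $|\eta_i|\le R$, then

$$
P\Big(\Big|\sum\eta_i\Big|\ge y,\ \mathcal V\le v\Big)\le2\exp\{-y^2/(2v+2Ry)\}. \tag{5.6}
$$

On canonical functions, $\Pi_\delta$ is weighted least squares on each cell, and it reproduces polynomials of degree less than $k$ there. The derivatives of $\theta_S$ up to order $k$ are bounded by $2^dM$. So, with $w=|A|$, Condition 2 and Taylor's theorem give

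$$
|D^\alpha(\Pi_\delta\theta_{A,\boldsymbol c}-\theta_{A,\boldsymbol c})|\lesssim|\boldsymbol c|\,\delta^{k-[\alpha]},\qquad |K_\delta|\lesssim\delta^{-w},\qquad E|K_\delta(\boldsymbol x,V_A)|\lesssim1. \tag{5.7}
$$

For a pilot $\tilde\theta$, put $\Delta_{A,\boldsymbol c}=\theta_{A,\boldsymbol c}-\tilde\theta_{A,\boldsymbol c}$. Its *error level* is the least $e$ such that

$$
\|\Delta_{A,\boldsymbol c}(\boldsymbol x)\|_{(\kappa)}\le eL^{-1/2}|\boldsymbol c|_G\qquad\text{for all }A,\ \boldsymbol x\text{ and real }\boldsymbol c .
$$

LEMMA 5.2. *In (2.1), suppose that the pilot has error level $e$ and that $\ell\delta^w\ge1$, where $w=|A|$. Put $\mathcal E=\hat\theta_{A,\boldsymbol c}-\Pi_\delta\theta_{A,\boldsymbol c}$. Then*

$$
\|D^\alpha\mathcal E(\boldsymbol x)\|_{(\kappa)}\lesssim(1+e)|\boldsymbol c|_G\,\delta^{-[\alpha]}(\ell\delta^w)^{-1/2}.
$$

*If also $e\lesssim1$, $\ell\sim n$ and $n\delta^w\gtrsim L$, then, uniformly over $\Theta$,*

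$$
\sup_{\boldsymbol x}|D^\alpha\mathcal E(\boldsymbol x)|=O_p\big(|\boldsymbol c|_G\,\delta^{-[\alpha]}\{\log n/(n\delta^w)\}^{1/2}\big).
$$

PROOF. On each cell $\mathcal E$ is a polynomial, so $|D^\alpha\mathcal E|\lesssim\delta^{-[\alpha]}\max|\mathcal E|$, with the maximum over a regular grid of $k^w$ points in the cell. It is enough to treat $\alpha=0$ at grid points.

Write $b=b^{\boldsymbol c}$ and $\sigma=\|b\|_G$, so that $\sigma\lesssim|\boldsymbol c|_G$. Write $K_i=K_\delta(\boldsymbol x,V_{i+A})$. Since $b$ sums to zero,

$$
\sum_tb_tR_{i-t}=\sum_tb_t\varepsilon_{i-t}+\sum_{A'}\sum_u\Delta_{A',b[u]}(V_{i-u+A'}). \tag{5.8}
$$

The inputs appearing here and in $K_i$ are independent of $(\tilde\theta,\varepsilon)$. Let $E'$ denote expectation given $(\tilde\theta,\varepsilon)$. Canonical functions of different sets of inputs are orthogonal. After multiplication by $K_i$, therefore, only the term $A'=A$, $u=0$ has a nonzero conditional mean. That mean is $\Pi_\delta\Delta_{A,\boldsymbol c}(\boldsymbol x)$.

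Split (5.8) as $\eta_i^-+\eta_i^++\eta_i^0$. Here $\eta_i^-$ contains the error sum and the terms with $u\ge d$, $\eta_i^+$ contains those with $u\le-d$, and $\eta_i^0$ contains the rest. Then

$$
\ell\,\mathcal E(\boldsymbol x)=\sum_iK_i\eta_i^-+\sum_iK_i\eta_i^++\sum_i(K_i\eta_i^0-E'K_i\eta_i^0). \tag{5.9}
$$

Fix $A'$ and a residue class of $u$ modulo $d$. The corresponding terms of (5.8) are conditionally independent and centered. By (5.5), Minkowski's inequality and Lemma 5.1(2),

$$
\|\eta_i^\pm\|_{(\kappa)}^2\lesssim\sigma^2+e^2L^{-1}\sum_{A'}\sum_u|b[u]|_G^2\lesssim(1+e)^2\sigma^2. \tag{5.10}
$$

The variable $K_i$ is centered and depends only on $V_{i+1},\dots,V_{i+d}$. Given $(\tilde\theta,\varepsilon)$, the variable $\eta_i^-$ depends only on earlier inputs, and $\eta_i^+$ only on later ones. Along a residue class of $i$ modulo $d$, the first two sums in (5.9) are thus martingales, in forward and reversed time respectively. By (5.5), (5.7) and (5.10), their norms are

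$$
\lesssim(1+e)\sigma\big\{(\ell\delta^{-w})^{1/2}+\delta^{-w}(\ell\delta^w)^{1/\kappa}\big\}\lesssim(1+e)\sigma(\ell\delta^{-w})^{1/2}.
$$

The variable $\eta_i^0$ has boundedly many terms. At fixed values of the inputs that it involves, each has norm at most $eL^{-1/2}\sigma$, by Lemma 5.1(2). The summands of the third sum in (5.9) are conditionally independent along residue classes modulo $3d$. By (5.5) and Minkowski's inequality, that sum has norm

$$
\lesssim eL^{-1/2}\sigma(\ell\delta^{-w})^{1/2}. \tag{5.11}
$$

This proves the first assertion.

For the second, there are $O(n)$ grid points. By (5.11), the maximum of the third sum over them is $O_p(L^{-1/4}\sigma(n\delta^{-w})^{1/2})$. By (5.10), the event

$$
\sum_i(\eta_i^\pm)^2\le c^2n\sigma^2,\qquad\max_i|\eta_i^\pm|\le c\sigma L^{1/4}
$$

has probability close to one when $c$ is large. This event does not involve $\boldsymbol x$.

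Replace $\eta_i^\pm$ by zero whenever its modulus exceeds $c\sigma L^{1/4}$. This preserves the martingale property. Apply (5.6) with

$$
v\sim c^2n\sigma^2\delta^{-w},\qquad R\sim c\sigma L^{1/4}\delta^{-w},\qquad y=3(v\log n)^{1/2}.
$$

Since $Ry/v\lesssim L^{-1/4}(\log n)^{1/2}\to0$, the bound is $O(n^{-2})$. Summing over the grid points finishes the proof. □

LEMMA 5.3. *If the constant $c_*$ is large enough, the last pilot has error level $O(1)$, uniformly over $\Theta$.*

PROOF. We have $2^{j_*}\le h^{-1/2}$, so every block has length $\gtrsim nh^{1/2}\ge Lh^{-1/2}$. Hence at step $j$ we have $\ell\ge n2^{-j-3}$ and $\ell\delta_j^d\ge c_*L/8$.

Let $e_j$ be the error level after step $j$. By (5.7) and Lemmas 5.1(1) and 5.2, there is a constant $c_1\ge1$, not depending on $c_*$, such that

$$
e_j\le c_1(\delta_j/h)^k+c_1c_*^{-1/2}(1+e_{j+1}),\qquad e_{j_*+1}\le c_1h^{-k}.
$$

Choose $c_*$ so that $c_1c_*^{-1/2}4^k\le1/2$. Downward induction gives $e_j\le3c_1(\delta_j/h)^k$. Thus $e_0\le3c_1(4c_*)^k$. □

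We now prove the upper bounds. An inactive set $S$ contributes nothing to $\hat T_n-T\theta$. For an active set, (5.4), (5.7) and Lemmas 5.1(4), 5.2 and 5.3 give

$$
\|T(\hat\theta_S-\theta_S)(\boldsymbol x)\|_{(\kappa)}\lesssim\delta_S^{-m_S}\big\{\delta_S^k+(N_S\delta_S^{|S|})^{-1/2}\big\}
$$

uniformly in $\boldsymbol x$. The same bound holds in probability for the supremum over $\boldsymbol x$, with $N_S/\log n$ in place of $N_S$. With the stated bandwidths, each bound is of order $\delta_S^{k-m_S}$. Enlarging $S$ to the smallest interval containing it preserves $N_S$ and does not decrease $|S|$ or $m_S$. So the intervals dominate.

The argument for (5.10) also gives $\|\hat\theta_\emptyset-\theta_\emptyset\|_{(\kappa)}\lesssim\|\mu\|_G$. Since $|\hat\mu(\omega)|\lesssim(1+n|\omega|)^{-p-2}$ and $G(\omega)\lesssim|\omega|^{2p_0}+\lambda$,

$$
\|\mu\|_G^2\lesssim n^{-2p_0-1}+\lambda/n .
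$$

Here $\lambda/n\le1/N_S$ for every $S$, so the last term is negligible. This proves the upper bounds in Theorems 3.1 and 3.3. Integrating the second moment over $C$ gives the upper bound in Theorem 3.2.

For Theorem 3.4, let $\boldsymbol 1$ be the vector of ones, and note that

$$
\theta(x_0,\dots,x_0)=\theta_\emptyset+\sum_A\theta_{A,\boldsymbol 1}(x_0,\dots,x_0).
$$

By (5.3), $|\boldsymbol 1|_G^2\lesssim LG(0)=L\lambda$. Use (2.1) in the final step with $\boldsymbol c=\boldsymbol 1$ and $\delta\sim h$. The error is $O_p(h^k+\{L\lambda/(nh^d)\}^{1/2}+n^{-p-1/2})=O_p(h^k)$. □

### 5.2 *A random perturbation that acts as white noise*

The lower bounds use a prior under which $\theta$ oscillates on the scale $h$, away from the region of interest. We show that these oscillations fill the zeros of the spectrum up to the level $\lambda$.

Fix disjoint closed intervals $E_0,E_1\subset(0,1)$ of equal positive length. Put

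$$
\mathcal R=E_0\times E_1^{d-1},\qquad\varpi=P(\boldsymbol X_0\in\mathcal R).
$$

Two different windows that lie in $\mathcal R$ cannot overlap. Let $\mathcal G$ record, for each $i$, whether $V_i$ lies in $E_0$, in $E_1$ or in neither. Given $\mathcal G$, the windows lying in $\mathcal R$ are i.i.d.

Divide $\mathcal R$ into $D\sim h^{-d}$ equal cubes. Inside the $j$-th cube choose a smooth, compactly supported $\varphi_j$ with $|D^\alpha\varphi_j|\lesssim h^{-[\alpha]}$ for $[\alpha]\le k$. Choose it so that $\varphi_j(\boldsymbol X_0)$ has mean zero and variance $1/D$ given $\boldsymbol X_0\in\mathcal R$. A weighted difference of two bumps will do.

Let $\lambda_1=c_0\lambda$, with $c_0$ a small constant. Let $\beta_1,\dots,\beta_D$ be i.i.d., with density $\pi_0(\beta)$ proportional to $(1-\beta^2)^4$ on $(-1,1)$. Then

$$
\theta_\beta=\lambda_1^{1/2}\sum_j\beta_j\varphi_j\in\tfrac12\Theta .
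$$

Let $\boldsymbol Z=(\varphi_j(\boldsymbol X_i))$, an $n\times D$ matrix. Let $\boldsymbol\Sigma$ be the covariance matrix of $\varepsilon_1,\dots,\varepsilon_n$, which is positive definite. If a finitely supported sequence $b$ extends $z\in\mathbb R^n$, then

$$
z'(\boldsymbol\Sigma+\lambda_1\boldsymbol I)^{-1}z=\sup_{x\neq0}\frac{(x'z)^2}{\int|\hat x|^2(g+\lambda_1)}\le\int\frac{|\hat b|^2}{g+\lambda_1}. \tag{5.12}
$$

We need three results on random matrices. In them, $c$ is a universal constant.

(a) (Tropp (2012)). Let $\boldsymbol M$ be a sum of independent centered symmetric $N\times N$ matrices of norm at most $R$. Then $P(\|\boldsymbol M\|\ge y)\le2N\exp\{-y^2/(2\|E\boldsymbol M^2\|+2Ry/3)\}$.

(b) (Koltchinskii and Lounici (2017, Corollary 2)). Consider $D$ i.i.d. centered Gaussian vectors whose covariance has norm at most 1 and trace at most $\tau$. Let $t\ge1$ and $\tau+t\le D$. With probability at least $1-e^{-t}$, the sample covariance is within $c\{(\tau+t)/D\}^{1/2}$ of its mean in operator norm.

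(c) (Brailovskaya and van Handel (2024), spectrum universality theorem). Let $\boldsymbol M$ be as in (a), and let $\boldsymbol M^g$ be the centered Gaussian matrix with the same covariance of entries. Let $\boldsymbol M_0$ be nonrandom and symmetric. Put $\sigma^2=\|E\boldsymbol M^2\|$ and $\sigma_*^2=\sup_{|x|=|y|=1}E|\langle x,\boldsymbol My\rangle|^2$. With probability at least $1-Ne^{-t}$, the Hausdorff distance between the spectra of $\boldsymbol M_0+\boldsymbol M$ and $\boldsymbol M_0+\boldsymbol M^g$ is at most

$$
c\,(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt).
$$

Chenakkod *et al.* (2024) used (c) in a similar way to remove a logarithm from sparse subspace embeddings.

LEMMA 5.4. *Let $\Omega_n$ be the event that $\boldsymbol\Sigma+\lambda_1\boldsymbol Z\boldsymbol Z'\succeq(\varpi/4)(\boldsymbol\Sigma+\lambda_1\boldsymbol I)$. If $c_0$ is small enough, then $\lim_nP(\Omega_n)=1$.*

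PROOF. Put $\boldsymbol W=\lambda_1(\boldsymbol\Sigma+\lambda_1\boldsymbol I)^{-1}$, so that $0\preceq\boldsymbol W\preceq\boldsymbol I$. Apply (5.12) to unit vectors, and use (5.2) with $\lambda_1$ in place of $\lambda$. With constants not depending on $c_0$,

$$
W_{ii}\lesssim c_0^{1/(2p)}L^{-1},\qquad\operatorname{tr}\boldsymbol W\lesssim c_0^{1/(2p)}D .
$$

Let $\boldsymbol F=[(\boldsymbol I-\boldsymbol W)^{1/2},\ \boldsymbol W^{1/2}\boldsymbol Z]$. Then $\Omega_n$ is the event $\boldsymbol F\boldsymbol F'\succeq(\varpi/4)\boldsymbol I$.

Let $\boldsymbol\Lambda$ be diagonal with entries $1\{\boldsymbol X_i\in\mathcal R\}$. Apply (a) to each residue class of $i$ modulo $d$ in the sum

$$
\boldsymbol W^{1/2}(\boldsymbol\Lambda-\varpi\boldsymbol I)\boldsymbol W^{1/2}=\sum_i(\Lambda_{ii}-\varpi)\boldsymbol W^{1/2}\boldsymbol e_i\boldsymbol e_i'\boldsymbol W^{1/2}.
$$

Both $R$ and $\|E\boldsymbol M^2\|$ are $O(1/L)$. So the sum has norm at most $\varpi/4$ with probability tending to one. Condition on a value of $\mathcal G$ for which this holds.

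The rows of $\boldsymbol Z$ are now independent and centered, with covariances $\Lambda_{ii}\boldsymbol I/D$. Let $\boldsymbol Z^g$ have independent Gaussian rows with these covariances, and define $\boldsymbol F^g$ accordingly. The matrix $\boldsymbol W^{1/2}\boldsymbol Z^g(\boldsymbol Z^g)'\boldsymbol W^{1/2}$ is the sample covariance of $D$ Gaussian vectors with covariance $\boldsymbol W^{1/2}\boldsymbol\Lambda\boldsymbol W^{1/2}$. For small $c_0$, (b) with $t=\log n$ puts it within $\varpi/4$ of its mean. Hence, with probability tending to one,

$$
\boldsymbol F^g(\boldsymbol F^g)'\succeq\boldsymbol I-\boldsymbol W+\varpi\boldsymbol W-(\varpi/2)\boldsymbol I\succeq(\varpi/2)\boldsymbol I .
$$

Now apply (c), with $t=2\log(2n+D)$, to

$$
\begin{pmatrix}\boldsymbol I&\boldsymbol F\\ \boldsymbol F'&-\boldsymbol I\end{pmatrix}.
$$

There is one independent summand for each row of $\boldsymbol Z$. A row has at most one nonzero entry, and that entry is bounded, so $R\lesssim L^{-1/2}$. Also

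$$
\sigma^2\le\max(\|\boldsymbol W\|,\operatorname{tr}\boldsymbol W/D)\le1,\qquad\sigma_*\lesssim D^{-1/2}.
$$

The two spectra are therefore within $o(1)$ of each other, with probability tending to one. The positive eigenvalues of the block matrix are the square roots of the eigenvalues of $\boldsymbol I+\boldsymbol F\boldsymbol F'$, and its other eigenvalues are at most $-1$. The same holds for $\boldsymbol F^g$. Consequently $\boldsymbol F\boldsymbol F'\succeq(\varpi/2-o(1))\boldsymbol I$. □

Fix such a $c_0$. For a function $\zeta$, let $\bar P_\zeta$ be the law of the data when $\theta=\zeta+\theta_\beta$. Put

$$
z=(\zeta(\boldsymbol X_i))_{i\le n},\qquad\boldsymbol Q=(\boldsymbol\Sigma+\lambda_1\boldsymbol Z\boldsymbol Z')^{-1},\qquad\Xi=z'\boldsymbol Qz,\qquad v=\lambda_1^{1/2}\boldsymbol Z'\boldsymbol Qz .
$$

LEMMA 5.5. *There is a constant $c_2$ such that, for all functions $\zeta_0,\zeta$, all events $\mathcal A$ and all $t>0$,*

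$$
\bar P_{\zeta_0+\zeta}(\mathcal A)\le e^t\bar P_{\zeta_0}(\mathcal A)+P(\Omega_n^c)+c_2E\,1_{\Omega_n}\Big\{\frac\Xi t+\frac\Xi{t^2}+\min\Big(1,\sum_jv_j^4\Big)\Big\}.
$$

*The minimum on the right is at most $\Xi$.*

PROOF. Condition on the inputs, and put $u=\boldsymbol\Sigma^{1/2}\boldsymbol Qz$. Then

$$
z=\boldsymbol\Sigma^{1/2}u+\lambda_1^{1/2}\boldsymbol Zv,\qquad|u|^2+|v|^2=\Xi .
$$

The second identity gives the last assertion.

Write the error vector as $\boldsymbol\Sigma^{1/2}\xi$, with $\xi$ standard normal. Adding $\zeta$ to the regression function has the same effect on the responses as replacing $(\beta,\xi)$ by $(\beta+v,\xi+u)$. The log likelihood ratio of this shift, evaluated at the shifted point, is

$$
\mathcal L=\sum_j\log\frac{\pi_0(\beta_j)}{\pi_0(\beta_j+v_j)}+u'\xi+\frac{|u|^2}2 .
$$

Conditionally on the inputs, $\bar P_{\zeta_0+\zeta}(\mathcal A)\le e^t\bar P_{\zeta_0}(\mathcal A)+P(\mathcal L>t)$.

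The probability that $1-|\beta_j|\le2|v_j|$ for some $j$ is $\lesssim\min(1,\sum v_j^4)$. Outside this event, Taylor's theorem gives, for a constant $c_3$,

$$
\mathcal L\le\Big\{u'\xi-\sum_jv_j(\log\pi_0)'(\beta_j)\Big\}+\Big\{\frac{|u|^2}2+c_3\sum_j\frac{v_j^2}{(1-|\beta_j|)^2}\Big\}.
$$

The first bracket has mean zero and variance $\lesssim\Xi$. The second is nonnegative and has mean $\lesssim\Xi$. Apply the inequalities of Chebyshev and Markov, and integrate over the inputs. □

### 5.3 *Lower bounds in Theorems 3.1–3.4*

It suffices to treat each term of $\rho_n$ and $\rho_n^*$ separately.

**The alternatives.** Choose pairwise disjoint closed intervals $I_1,\dots,I_d\subset(0,1)$ of positive length, and put $C_0=I_1\times\dots\times I_d$. For Theorem 3.1, let $C_0$ be a neighborhood of $\boldsymbol x$. For Theorems 3.2 and 3.3, let $C_0\subset C$. Take $E_0$ and $E_1$ disjoint from all the $I_l$. Then $T\theta_\beta=0$ on $C_0$.

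Fix an active interval $S=\{a,\dots,a+w-1\}$. Write $N=N_S$ and $\delta=\delta_S$, with the bandwidth of the theorem in question. Choose $\alpha$ vanishing off $S$, with $q_\alpha\ne0$ and $[\alpha]=m_S$. By the definition of $j_S$, there is a fixed real polynomial

$$
\Gamma(z)=\sum_{t=0}^{d-w}\gamma_tz^t,\qquad\gamma_{a-1}=1,
$$

that is divisible by $\Phi^{j_S}$.

Given a cube of side $\delta$ in $\prod_{l\in S}I_l$, let $\psi$ be a product of smooth functions $\psi_l$, $l\in S$, supported inside its sides. In the rescaled coordinate $u\in[0,1]$, let $\psi_l$ be a fixed bump on $(0,1/2)$ that equals $u^{\alpha_l}$ on $[1/8,3/8]$, minus a multiple of a fixed nonnegative bump on $(1/2,1)$. Choose the multiple so that $\int_0^1\psi_l(x)f(x)\,dx=0$. It is bounded, by Condition 2. The *core* of the cube is the part where all rescaled coordinates lie in $[1/8,3/8]$.

For a small constant $c\in(0,1)$, set

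$$
\zeta(\boldsymbol x)=c\,\delta^k\sum_t\gamma_t\,\psi(x_{t+1},\dots,x_{t+w}).
$$

Any sum of such functions over disjoint cubes lies in $\frac12\Theta$. On $C_0$ only the term $t=a-1$ survives, because the $I_l$ are disjoint. For $\boldsymbol x\in C_0$ with $\boldsymbol x_S$ in the core, it follows that

$$
T\zeta(\boldsymbol x)=c\,q_\alpha\,\alpha!\,\delta^{k-m_S}(1+O(\delta)). \tag{5.13}
$$

LEMMA 5.6. *Uniformly over the position of the cube,*

$$
E\,1_{\Omega_n}\Xi\lesssim c^2N\delta^{2k+w},\qquad E\,1_{\Omega_n}\sum_jv_j^4\to0 .
$$

PROOF. Put $y_i=c\,\delta^k\psi(V_{i+1},\dots,V_{i+w})$ for $1\le i\le n+d-w$. Then $z_i=\sum_t\gamma_ty_{i+t}$, which we write as $z=\boldsymbol Hy$.

For an arbitrary vector $x$, extend $\boldsymbol Hx$ by applying the same filter to $x$ padded with zeros. On $\Omega_n$, (5.12) gives

$$
x'\boldsymbol H'\boldsymbol Q\boldsymbol Hx\lesssim\int|\hat x|^2\,\frac{|\Gamma(e^{\mathrm i\omega})|^2}{G}. \tag{5.14}
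$$

By (5.2), $|\Gamma|^2/G$ has integral $\lesssim N/n$ and supremum $\lesssim LN/n$. The $y_i$ are centered and uncorrelated, with variance $\lesssim c^2\delta^{2k+w}$. Taking $x=y$ proves the first assertion.

Next, $v=\boldsymbol Uy$, where $\boldsymbol U=\lambda_1^{1/2}\boldsymbol Z'\boldsymbol Q\boldsymbol H$ satisfies $\boldsymbol U'\boldsymbol U\preceq\boldsymbol H'\boldsymbol Q\boldsymbol H$. By (5.14), on $\Omega_n$,

$$
\max_{j,i}U_{ji}^2\lesssim \frac Nn,\qquad\max_j\sum_iU_{ji}^2\lesssim \frac{LN}n,\qquad\sum_{j,i}U_{ji}^2\lesssim N .
$$

Condition on $\mathcal G$ and on the values of the inputs that lie in $E_0\cup E_1$. This fixes $\boldsymbol U$ and $\Omega_n$. The $\psi_l$ vanish on $E_0\cup E_1$, so the $y_i$ remain centered. They are independent along residue classes modulo $d$. Their conditional second and fourth moments are $\lesssim\delta^{2k+w}$ and $\lesssim\delta^{4k+w}$. On $\Omega_n$, the conditional mean of $\sum_jv_j^4$ is therefore

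$$
\lesssim\delta^{4k+2w}\sum_j\Big(\sum_iU_{ji}^2\Big)^2+\delta^{4k+w}\sum_{j,i}U_{ji}^4\lesssim(N\delta^{2k+w})^2\Big(\frac Ln+\frac1{n\delta^w}\Big).
$$

This tends to zero by (5.4), since $N\delta^{2k+w}\lesssim\log n$. □

We finish with the usual reductions to testing; see Tsybakov (2009).

**At a point.** Here $N\delta^{2k+w}\sim1$. Take $t=1/10$ and $c$ small in Lemmas 5.5 and 5.6. For large $n$ and every $\zeta_0$,

$$
\sup_{\mathcal A}|\bar P_{\zeta_0+\zeta}(\mathcal A)-\bar P_{\zeta_0}(\mathcal A)|\le1/2. \tag{5.15}
$$

Place the cube so that $\boldsymbol x_S$ is in its core. By (5.13), under $\bar P_0$ or under $\bar P_\zeta$, any estimator errs by $\gtrsim\delta^{k-m_S}$ with probability at least $1/4$.

When $S=\{1,\dots,d\}$, the function $\zeta$ has a single term, and this argument does not need distinct coordinates. If $\Phi(1)=0$, this $S$ has $j_S=0$ and $N_S=h^{-2k-d}$. That gives the lower bound $h^k$ in Theorem 3.4.

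**In $L_2$.** Take $D'\sim\delta^{-w}$ disjoint cubes, with functions $\zeta_1,\dots,\zeta_{D'}$. Let $\theta=\sum_j\tau_j\zeta_j+\theta_\beta$, where the $\tau_j$ are independent and uniform on $\{0,1\}$.

Given an estimator, guess $\tau_j$ according to whether $0$ or $T\zeta_j$ is closer to it in $L_2$ on the part of $C_0$ above the $j$-th cube. By (5.15), each guess is wrong with probability at least $1/4$. So at least $D'/8$ guesses are wrong with probability at least $1/8$. By (5.13), each wrong guess contributes $\gtrsim\delta^{2(k-m_S)+w}$ to the squared loss. The loss is then $\gtrsim\delta^{k-m_S}$.

**In $L_\infty$.** Take $D'\sim\delta^{-w}$ cubes again. Now $N\delta^{2k+w}\sim\log n\sim\log D'$. Let $\mathcal A_j$ be the event that the estimator is within $c'\delta^{k-m_S}$ of $T\zeta_j$ throughout $C_0$. For small $c'$, these events are disjoint by (5.13). Lemmas 5.5 and 5.6, with $t=\frac12\log D'$, give

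$$
\frac1{D'}\sum_j\bar P_{\zeta_j}(\mathcal A_j)\le(D')^{-1/2}+O(c^2)+o(1).
$$

This is below $1/2$ when $c$ is small and $n$ is large.

**The constant term.** This term is the classical rate for a mean; compare Adenstedt (1974). Let $\boldsymbol B$ be the $n\times(n+s)$ matrix of the filter $\Phi^p$, so that $\boldsymbol\Sigma\succeq M_1^{-1}\boldsymbol B\boldsymbol B'$. The filter maps the sequence $(i^{p_0})_i$ to a nonzero constant sequence. Hence $\boldsymbol 1=\boldsymbol Bu$ for some $u$ with $|u|^2\lesssim n^{2p_0+1}$, and

$$
\boldsymbol 1'\boldsymbol\Sigma^{-1}\boldsymbol 1\lesssim n^{2p_0+1}.
$$

The laws under $\theta\equiv0$ and $\theta\equiv cn^{-p_0-1/2}$ thus have Kullback–Leibler divergence $O(c^2)$. The two values of $T\theta$ differ everywhere by $c|q_0|n^{-p_0-1/2}$. This completes the proofs of Theorems 3.1–3.4. □

### 5.4 *Proof of Corollary 3.1*

Every interval is active, with $m_S=0$. The interval $\{1,\dots,d-s\}$ has $j_S=p$, because $\Phi(0)\ne0$. It gives the stated rates. Other intervals of at most this length have $N_S\ge n$ and give no larger term, and the constant term is $O(n^{-1/2})$.

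A longer interval has $j_S<p$, and hence $N_S\ge nL$. Its exponent is at least

$$
\frac{k(2k+pd)}{(k+pd)(2k+d)} .
$$

This is at least $k/(2k+d-s)$ exactly when $k(2k+d)\ge s(2k+pd)$, which follows from $k\ge ps$. In $\rho_n^*$, a longer interval also carries a smaller power of $\log n$. □
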